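# COMPARING TWO ZERO-ONE MODELS OF A PIECEWISE LINEAR FUNCTION VIA CHAINS OF INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Padberg showed that the incremental model of a piecewise linear function of one variable is locally ideal. He also showed that, with at least three pieces, the convex combination model has a strictly larger linear programming relaxation and fractional extreme points. We give a short proof of the whole theorem. The first model is one chain of inequalities, and the second consists of two of its subchains and sums of pairs of its links. The single equation $s=1-s$ then yields an extreme point of the second model at which every zero-one variable equals $1/2$.

## Introduction

A separable nonlinear function can be brought into a mixed-integer program by interpolating each of its terms linearly between breakpoints. Two ways of doing so go back to Markowitz and Manne (1957) and Dantzig (1960): the incremental model (Model I) and the convex combination model (Model II). A model of a single term is *locally ideal* if its zero-one variables are integral at every extreme point of its linear programming (LP) relaxation. Padberg (1998) proved that Model I is locally ideal and that, for three or more pieces, Model II is strictly weaker and not locally ideal.

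His proof obtains the first assertion from total unimodularity and Cramer's rule. It reaches the fractional extreme points indirectly. It describes all mixed zero-one solutions of Model II, finds that they satisfy Model I, exhibits a point that separates the two relaxations, and uses that a bounded polyhedron is the convex hull of its extreme points.

Parts of the theorem have been revisited since. Sherali (2001) gave a locally ideal variant of Model II. Yıldız and Vielma (2013) and Sridhar, Linderoth and Luedtke (2013) generalized Model I, and Bärmann and Schneider (2021) reproved its local ideality by Zuckerberg's geometric method. Closest to this note is the introduction of Vielma (2017). It displays the ideal model for four pieces as a chain, and it observes, leaving the check to the reader, that a certain point is extreme for Model II. After a change of variables, that point is Padberg's separating point.

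We derive the whole theorem from the elementary characterization of extreme points by tight constraints. The scaling of the variables and the inequalities added in the proof of the inclusion are Padberg's. Our count for Model I is the familiar reason why the order polytope of a chain is a simplex (see Stanley (1986)), and we claim no novelty for it.

The simplification lies in writing Model II as two chains and in the choice of the fractional point. That point equals Padberg's for three pieces and differs from it otherwise. It is obtained by making all but a few links of the two chains tight, which leaves one unknown however many pieces there are. We thus need no unimodularity, no description of the mixed zero-one solutions, no boundedness or convex hull argument, and no rank computation.

Throughout we consider one term $\phi$, breakpoints $a_0<a_1<\dots<a_k$ and values $b_\ell=\phi(a_\ell)$, and we write $\widehat\phi$ for the interpolant. Sections 1 and 2 state the models, and Section 3 contains the theorem and its proof.

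## 1. The first model: one chain

Model I writes $x=a_0+y_1+\dots+y_k$, where $y_\ell$ is the part of the $\ell$-th interval that is used. We work with the fractions $t_\ell=y_\ell/(a_\ell-a_{\ell-1})$. This scaling affects neither inclusions nor the property of being an extreme point. Then

$$x=a_0+\sum_{\ell=1}^k(a_\ell-a_{\ell-1})\,t_\ell,\qquad \widehat\phi(x)=b_0+\sum_{\ell=1}^k(b_\ell-b_{\ell-1})\,t_\ell. \tag{1}$$

The model has zero-one variables $z_1,\dots,z_{k-1}$. Its constraints are $t_1\le 1$, $t_k\ge0$ and $t_\ell\ge z_\ell\ge t_{\ell+1}$ for $1\le\ell\le k-1$. With the constants $z_0=1$ and $z_k=0$ they read

$$1=z_0\ge t_1\ge z_1\ge t_2\ge\dots\ge z_{k-1}\ge t_k\ge z_k=0. \tag{2}$$

We call the $2k$ inequalities of (2) its *links*. The LP relaxation of Model I is

$$F^I_{LP}=\{(\mathbf t,\mathbf z)\in\mathbb R^{2k-1}:\ (2)\text{ holds}\}.$$

## 2. The second model: two chains

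Model II writes $x=\sum_{\ell=0}^k a_\ell\xi_\ell$ and $\widehat\phi(x)=\sum_{\ell=0}^k b_\ell\xi_\ell$. It has zero-one variables $\eta_0,\dots,\eta_{k-1}$, the equations $\sum_\ell\xi_\ell=\sum_\ell\eta_\ell=1$, and three groups of inequalities:

- $\xi_\ell\ge0$ for $0\le\ell\le k$;
- $\xi_0\le\eta_0$, $\ \eta_\ell\ge0$ for $1\le\ell\le k-2$, and $\xi_k\le\eta_{k-1}$;
- $\xi_\ell\le\eta_{\ell-1}+\eta_\ell$ for $1\le\ell\le k-1$.

Following Padberg, we pass to the tail sums $t_\ell=\sum_{j\ge\ell}\xi_j$ and $z_\ell=\sum_{j\ge\ell}\eta_j$. The two equations say that $t_0=z_0=1$. With $t_{k+1}=z_k=0$, the inverse substitution is $\xi_\ell=t_\ell-t_{\ell+1}$, $\eta_\ell=z_\ell-z_{\ell+1}$. Hence $\boldsymbol\eta$ is integral exactly when $\mathbf z$ is. The expressions for $x$ and $\widehat\phi(x)$ become (1), and the three groups become, in order,

$$1\ge t_1\ge t_2\ge\dots\ge t_k\ge0, \tag{3}$$

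$$t_1\ge z_1\ge z_2\ge\dots\ge z_{k-1}\ge t_k, \tag{4}$$

$$t_\ell-t_{\ell+1}\le z_{\ell-1}-z_{\ell+1}\quad\text{for }1\le\ell\le k-1. \tag{5}$$

These are exactly the constraints (16)–(20) of Padberg (1998), scaled and regrouped. The LP relaxation of Model II is

$$F^{II}_{LP}=\{(\mathbf t,\mathbf z)\in\mathbb R^{2k-1}:\ (3),(4),(5)\text{ hold}\}.$$

## 3. Comparison of the two models

We use one textbook fact; see e.g. Schrijver (1986), Chapter 8. *A point satisfying a finite system of linear inequalities is an extreme point of the solution set if and only if it is the only solution of the equations given by the inequalities tight at it.* Indeed, both conditions say that no nonzero direction keeps all these inequalities tight. In particular, at least $n$ inequalities are tight at an extreme point in $\mathbb R^n$.

**Theorem 1** (Padberg). *Let $k\ge3$.*

*(i) Every extreme point of $F^I_{LP}$ has $\mathbf z\in\{0,1\}^{k-1}$.*

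*(ii) $F^I_{LP}$ is a proper subset of $F^{II}_{LP}$, and $F^{II}_{LP}$ has an extreme point with $\mathbf z=(\frac12,\dots,\frac12)$.*

**Proof.** (i) At an extreme point at least $2k-1$ of the $2k$ links of (2) are tight. So the chain drops from $1$ to $0$ in a single step, and every coordinate is $1$ or $0$.

(ii) Both (3) and (4) are subchains of (2), and (5) is the sum of the links $t_\ell\le z_{\ell-1}$ and $z_{\ell+1}\le t_{\ell+1}$. Thus $F^I_{LP}\subseteq F^{II}_{LP}$.

Now impose equality in (3) and (4) as follows:

$$t_2=\dots=t_k=0,\qquad t_1=z_1=\dots=z_{k-1}=:s.$$

Since $k\ge3$ we have $z_2=s$, so equality in (5) for $\ell=1$ reads $s=1-s$. These equations therefore have the unique solution

$$\mathbf t=(\tfrac12,0,\dots,0),\qquad \mathbf z=(\tfrac12,\dots,\tfrac12). \tag{6}$$

This point satisfies (3) and (4). It also satisfies (5) for $\ell\ge2$, where the left side is $0$ and the right side is $0$ or $\frac12$. Hence it is an extreme point of $F^{II}_{LP}$. It lies outside $F^I_{LP}$ because $t_2<z_2$. ∎

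The point (6) is never the only fractional extreme point. Reversing the order of the breakpoints replaces $t_\ell$ by $1-t_{k+1-\ell}$ and $z_\ell$ by $1-z_{k-\ell}$. This affine involution preserves each of the systems (3), (4) and (5). It carries (6) to a second extreme point, $\mathbf t=(1,\dots,1,\frac12)$, $\mathbf z=(\frac12,\dots,\frac12)$.

The assumption $k\ge3$, which is also Padberg's, is used only to get $z_2=s$. It cannot be dropped from (ii): for $k=2$ the chains (3) and (4) already imply (2), and the two relaxations coincide.

Since (1) holds in both models, the inclusion shows that the LP bound from Model I is never worse than the one from Model II. It need not be better. Every $\mathbf t$ satisfying (3) extends to a solution of (2) by taking $z_\ell=t_\ell$ for $1\le\ell\le k-1$. So the two bounds agree whenever the rest of the program involves the term only through $x$ and $\widehat\phi(x)$, as is known from Croxton, Gendron and Magnanti (2003) and Keha, de Farias and Nemhauser (2004).

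Finally, Padberg's third model is the chain (2) written in the tail sums of $\boldsymbol\xi$ and $\boldsymbol\eta$, together with $\sum_\ell\xi_\ell=\sum_\ell\eta_\ell=1$. The substitution of Section 2 is an affine bijection that preserves integrality, so part (i) shows that this model is locally ideal as well.
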